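# The Price of Hidden Changepoints in Piecewise Stationary Linear Bandits Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the piecewise stationary linear bandit model of Hou, Tan and Zhong, a latent context is redrawn at hidden changepoints, and the agent seeks an arm that is $\varepsilon$-optimal on average over contexts. Their upper and lower bounds can differ by the ratio $R=L_{\max}/L_{\min}$ of the longest to the shortest segment. We show that, for distinguishable contexts, the true dependence is on the iterated logarithm $h=\log^*R$. We design *Alternate-Switch $\varepsilon$-Best Arm Identification* (AS$\varepsilon$BAI). When no context has probability close to one, it identifies an $\varepsilon$-optimal arm among $K$ with probability $1-\delta$ within $O(h\log^3h\cdot\varepsilon^{-2}\ln(K/\delta))$ expected segments, for every changepoint sequence. We prove that $\Omega(h\,\varepsilon^{-2}\ln(1/\delta))$ segments are necessary, even with two arms, two contexts and no noise. A third context removes the dependence on $R$: if it has probability $\rho$, the minimax price is $\min\{h,1/\rho\}$ up to the factor $\log^3h$.

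## 1 Introduction

A bandit algorithm is often asked to choose an action for the long run, although it must experiment under whatever conditions happen to prevail. A retailer comparing prices, for example, sees demand move between busy and quiet regimes, some lasting hours and others months. Hou, Tan and Zhong [1] modelled this as a *piecewise stationary linear bandit* (PSLB). Time is cut into hidden segments with lengths in $[L_{\min},L_{\max}]$, and each segment receives an independent latent context.

A segment carries one context sample, however long it is. An agent who is told the changepoints can weight all segments equally, and needs about $\varepsilon^{-2}$ of them. The algorithms of [1] weight segments by duration. Their guarantee is about $L_{\max}\varepsilon^{-2}$ time steps, which can be $R$ times as many segments. The lower bound of [1] contains no such factor.

Change detection alone cannot close this gap, because a changepoint that redraws the same context leaves no trace. With two contexts the visible regimes simply alternate, and a long regime may be one long segment or many short ones.

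**Main Contributions.** We determine the minimax dependence on $R$ up to a factor $(\log\log^*R)^3$.

Our **first** contribution is AS$\varepsilon$BAI, which reduces the dependence on $R$ from linear to nearly $\log^*R$ (Theorem 3.3). With two contexts, the locations of the second, fourth, sixth, … visible changes on either side of a segment are exactly independent of that segment's context. Time points chosen from these locations therefore give unbiased samples. A combinatorial guessing game extracts one unit of such samples from every $O(h\log h)$ changes.

**Secondly,** we prove that $\log^*R$ is necessary (Theorem 4.1). Hence the lower bound of [1] cannot be attained up to a constant either.

**Thirdly,** we identify when the price is paid. It disappears when the contexts split into three groups of constant probability, and our bounds match through the transition up to the same factor (Corollary 5.1).

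**Related work.** We take from [1] the model, the use of the G-optimal allocation [2], and time averaging as a fallback. Best arm identification has also been studied with observed contexts [3], with adversarial parameters and a fixed budget [4], and with common shifts of the means [5]. The paper [6] studies tracking a mean through many changepoints. None of these concerns the number of hidden segments needed to learn a context distribution.

Estimation from a sequence whose repetitions have been collapsed was studied by Farnoud, Santhanam and Milenkovic [7], and our three-colour estimator uses the same Markov chain. Our unbiased sampling steps are in the spirit of von Neumann's procedure [8] and Bernoulli factories [9].

Recursion on heights in a binary tree underlies the $\log^*$ bounds of Cole and Vishkin [10] and those for private interior points [11, 12]. Closest to our game is the die-guessing game of Gravin, Sun and Tang [13], in which one player guesses the rank of a hidden number. In our game the players have different views, and their total stake must stay small. Our lower bound uses the random sets of [13], which are related to the Ramsey argument of [14].

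## 2 Problem Setup

The arm set $\mathcal X$ consists of $K\ge2$ vectors spanning $\mathbb R^d$. Write $\|v\|=\max_{x\in\mathcal X}|x^\top v|$. The context distribution $P$ has finite support in $\{\|\theta\|\le1\}$.

The changepoints $1=c_1<c_2<\cdots$ are deterministic, with $L_{\min}\le c_{l+1}-c_l\le L_{\max}$. Segment $l$ is $[c_l,c_{l+1})$, and its context $\theta^{(l)}$ is drawn independently from $P$. Let $l_t$ index the segment containing $t$. A changepoint $c_l$ is *visible* if $\theta^{(l)}\ne\theta^{(l-1)}$.

At time $t$ the agent pulls $x_t$ and observes $Y_t=x_t^\top\theta^{(l_t)}+\eta_t$. The noise is independent, centred and supported on $[-1,1]$. The agent knows $L_{\min}$ and $L_{\max}$, but not $P$, the size of its support, or the changepoints.

Let $\mu_x=\mathbb E_P[x^\top\theta]$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/10]$. An algorithm with stopping time $\tau$ is *$(\varepsilon,\delta)$-PAC* if its output $\hat x$ satisfies $\mu_{\hat x}\ge\max_x\mu_x-\varepsilon$ with probability at least $1-\delta$. We measure its cost by $l_\tau$, which locates the stopping time through $c_{l_\tau}\le\tau<c_{l_\tau+1}$.

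Let $\log^*R$ be the number of applications of $\log_2$ needed to bring $R$ to at most $1$. From now on put $h=\max\{2,\log^*R\}$. For $q\in\{2,3\}$ define
$$\rho_q=\max_{G_1,\dots,G_q}\ \min_c P(G_c),$$
where the maximum is over partitions of the contexts into $q$ possibly empty groups. Greedy assignment gives $\rho_2\ge(1-\max_\theta P(\theta))/2$. We set $1/0=\infty$.

The constants $C_1,\dots,C_4,C_0$ are absolute, and are chosen sufficiently large in that order. Put
$$\tau^*=\lceil C_1L_{\max}\varepsilon^{-2}\ln(K/\delta)\rceil,\qquad \Gamma=\ln(K\tau^*/\delta).$$

**Assumption 1 (Distinguishability).** The agent knows $\Delta_c\in(0,2]$ such that distinct contexts satisfy $\|\theta-\theta'\|\ge\Delta_c$, and $L_{\min}\ge C_0\,d\,\Gamma^2/\Delta_c^2$.

This is the distinguishability condition of [1] with one more logarithmic factor. It allows arbitrarily large $R$, for example $L_{\max}=L_{\min}^2$ with $L_{\min}$ large.

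## 3 Algorithms

### 3.1 A Naïve Baseline

We always draw $x_t$ independently from the G-optimal allocation $\lambda^*$. With $A=\sum_x\lambda^*_xxx^\top$, it satisfies $x^\top A^{-1}x\le d$ for every arm [2].

Put $Z_t=A^{-1}x_tY_t$. Given the contexts, these vectors are independent with means $\theta^{(l_t)}$. They satisfy $|x^\top Z_t|\le2d$ and $\mathbb E(x^\top Z_t)^2\le4d$. By Bernstein's inequality, an average $\bar Z$ of $s$ of them obeys, conditionally on the contexts,
$$\mathbb P\big[\|\bar Z-\mathbb E\bar Z\|>a\big]\le2Ke^{-sa^2/(12d)}\qquad(0<a\le1).\tag{1}$$

The baseline estimates $\mu_x$ by averaging $x^\top Z_t$ over $t\le\tau^*$. Apply (1) to the observations and Hoeffding's inequality to the contexts, noting that $d\le L_{\max}$. All $K$ estimates are then within $\varepsilon/2$ of the truth with probability at least $1-\delta/4$.

### 3.2 Alternate-Switch $\varepsilon$-Best Arm Identification

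AS$\varepsilon$BAI has three components.

**(i) Reporting changes.** An ordinary changepoint estimate has an error whose law depends on the adjacent contexts, and this would bias our estimator. We randomize the estimate to remove that dependence.

**Proposition 3.1.** *Under Assumption 1, there is an online procedure whose reports can be coupled to agree with the following ideal reports up to time $\tau^*$, with probability at least $1-\delta/(4\tau^*)$.*

*For each visible $c_l$, one ideal report is issued during segment $l$. It contains the identities of the old and new contexts (numbered by first appearance), a stamp $y_l$, and a reading $r_l\in[-2,2]^{\mathcal X}$. Moreover:*

*(a) The stamps extend to an integer sequence $0=y_1<y_2<\cdots$, indexed by all segments and independent of the contexts. For $l<l'$ it satisfies $y_{l'}-y_l\le4(c_{l'}-c_l)/L_{\min}+2$.*

*(b) Given the contexts, the readings are independent and $|\mathbb Er_l(x)-x^\top\theta^{(l)}|\le1/\tau^*$.*

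A report does not reveal the index $l$.

**(ii) A guessing game.** Let $z_1<\dots<z_n$ be nonnegative integers. Player $i\in\{1,\dots,n-1\}$ knows $i$ and sees only
$$\dots,\ z_{i-5},\ z_{i-3},\ z_{i-1}\qquad\text{and}\qquad z_{i+2},\ z_{i+4},\ z_{i+6},\ \dots$$
From this view she chooses a finitely supported nonnegative measure $\omega_i$ on the integers. She wins $\omega_i([z_i,z_{i+1}))$.

**Proposition 3.2.** *For every integer $S\ge4$ there are $n=O(\log^*S\cdot\log\log^*S)$, $1\le B=O(\log\log^*S)$, and deterministic strategies such that, for every such sequence $z$:*

*(a) the total mass of all the $\omega_i$ is at most $B$;*

*(b) if $z_n-z_1\le S$, the total winnings are at least $1$.*

We use these strategies with $S=\lceil12R\rceil$, so that $n=O(h\log h)$ and $B=O(\log h)$.

**(iii) Estimation.** Fix a colouring of the contexts and a confidence level $\eta\le\delta$. A *switch* is a changepoint at which the colour changes.

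The *two-colour estimator* uses colours $0$ and $1$. It sets $J=\lceil C_2B^2\varepsilon^{-2}\ln(K/\eta)\rceil$ and waits for $(J+1)n-1$ switches, with stamps $z_1<z_2<\cdots$. It plays the game on each window $(z_{a+1},\dots,z_{a+n})$, $0\le a<Jn$. Let $W_{a,i}$ be the winnings of player $i$ in window $a$, and let $b^{(j)}$ be the colour entered at switch $j$. The estimates are
$$\hat p=\frac{\sum_{a,i}W_{a,i}\,b^{(a+i)}}{\sum_{a,i}W_{a,i}},\qquad \hat\mu_x=\hat p\,\bar r_1(x)+(1-\hat p)\,\bar r_0(x).\tag{2}$$
Here $0/0=0$, and $\bar r_c$ averages the readings at switches into colour $c$.

The *three-colour estimator* waits for $M=\lceil C_2\varepsilon^{-2}\ln(K/\eta)\rceil$ switches out of each colour. Let $\hat{\mathbb E}_c$ average over the first $M$ switches out of $c$, with $b$ denoting the new colour and $r$ the reading. For $a\ne c$, put $\hat\alpha=\hat{\mathbb E}_c\mathbf 1\{b=a\}$ and $\hat\beta=\hat{\mathbb E}_a\mathbf 1\{b=c\}$. Choose the pair $(a,c)$ minimizing $\hat\alpha\hat\beta$, and set
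$$\hat\mu_x=\frac{(1-\hat\beta)\,\hat{\mathbb E}_c[r(x)]+(1-\hat\alpha)\,\hat{\mathbb E}_a[r(x)\mathbf 1\{b=c\}]}{1-\hat\alpha\hat\beta}.\tag{3}$$

**Algorithm 1 (AS$\varepsilon$BAI).**

1. Sample arms from $\lambda^*$ and generate reports by Proposition 3.1.
2. For each $q\in\{2,3\}$ and $i\ge1$, give every newly discovered context an independent uniform colour among $q$ colours. Run the $q$-colour estimator for this colouring with $\eta=\delta2^{-i}/8$.
3. Stop when some estimator has collected its switches. If none has by time $\tau^*$, stop and use the baseline.
4. Recommend $\arg\max_x\hat\mu_x$.

Estimator $(q,i)$ needs at least $i$ switches, so only finitely many estimators matter at any time.

### 3.3 Theoretical guarantee of AS$\varepsilon$BAI

**Theorem 3.3.** *Under Assumption 1, AS$\varepsilon$BAI is $(\varepsilon,\delta)$-PAC. For every changepoint sequence,*
$$\mathbb E[l_\tau]=O\left(\min\left\{R,\ \frac{h\log^3h}{\rho_2},\ \frac1{\rho_3}\right\}\cdot\frac{\ln(K/\delta)}{\varepsilon^2}\right).$$

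The three terms come from the baseline, the two-colour estimators and the three-colour estimators. The implied constant is absolute. In particular it does not depend on the number of contexts.

## 4 Lower Bound on the Sample Complexity

Take $\mathcal X=\{e_1,e_2\}\subset\mathbb R^2$ and zero noise. For $\rho\in[0,1/4]$, define $P_+$ and $P_-$ by
$$P_\pm(e_1)=(1-\rho)(\tfrac12\pm\varepsilon),\qquad P_\pm(e_2)=(1-\rho)(\tfrac12\mp\varepsilon),\qquad P_\pm(0)=\rho.$$
For $\varepsilon\le1/8$ these have separation $1$, $\rho_2\ge1/4$ and $\rho_3=\rho$. The only $\varepsilon$-optimal arm is $e_1$ under $P_+$ and $e_2$ under $P_-$.

**Theorem 4.1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $L_{\min}\le L_{\max}$ be any positive integers. Suppose an algorithm is $(\varepsilon,\delta)$-PAC for $P_+$ and $P_-$ under all admissible changepoint sequences. Then for some such sequence, with probability at least $1/2$ under $P_+$,*
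$$l_\tau\ge c\min\Big\{h,\frac1\rho\Big\}\frac{\ln(1/\delta)}{\varepsilon^2}\qquad\text{and}\qquad\tau\ge c\,L_{\max}\frac{\ln(1/\delta)}{\varepsilon^2}.$$

The proof packs about $\min\{h,1/\rho\}$ segments into a period of length at most $L_{\max}$. Together they reveal no more than a constant number of context samples would.

## 5 On the Near-Optimality of AS$\varepsilon$BAI

Let $\mathcal X=\{e_1,e_2\}$, $\Delta_c=1$, $\varepsilon\le\varepsilon_0$ and $L_{\min}\ge2C_0\Gamma^2$. Let $\mathcal N^*(\rho)$ be the minimax value of $\mathbb E[l_\tau]$ for $(\varepsilon,\delta)$-PAC algorithms, over instances that satisfy Assumption 1, $\rho_2\ge1/4$ and $\rho_3\ge\rho$. Theorems 3.3 and 4.1 give the following.

**Corollary 5.1.** *For every $\rho\in[0,1/4]$, up to absolute constants,*
$$\min\{h,1/\rho\}\ \lesssim\ \frac{\mathcal N^*(\rho)}{\varepsilon^{-2}\ln(1/\delta)}\ \lesssim\ \min\{h\log^3h,\ 1/\rho\}.$$

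We compare with [1] in time steps, using $P_+$ with $\rho=0$.

**Upper bound.** Suppose that one segment of length $L_{\max}$ is followed by $\lceil R\rceil$ segments of length $L_{\min}$, repeatedly. The guarantee of [1] is $\tilde O(L_{\max}\varepsilon^{-2}\ln(1/\delta))$. Theorem 3.3 gives
$$\mathbb E[\tau]=O\big(L_{\max}+L_{\min}\,h\log^3h\cdot\varepsilon^{-2}\ln(1/\delta)\big).$$

**Lower bound.** Here the lower bound of [1] has the order of the time of changepoint number $\Theta(\varepsilon^{-2}\ln(1/\delta))$. On the sequences constructed in Appendix D, that time is $O(L_{\max}(1+h^{-1}\varepsilon^{-2}\ln(1/\delta)))$. For small $\varepsilon$ or $\delta$, Theorem 4.1 exceeds it by a factor of order $h$.

## 6 Conclusion and Future Work

For distinguishable contexts, none of which dominates, hiding the changepoints multiplies the minimax number of segments by essentially $\log^*(L_{\max}/L_{\min})$. With two contexts no bound uniform in $L_{\max}$ is possible, whereas three groups of contexts permit one.

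We have not removed the factor $\log^3h$, and we have not optimized computation. Our bounds are minimax and do not adapt to the gaps between arms. It also remains open what happens without Assumption 1, when short segments can be lost in the noise.

# Appendices

- Appendix A constructs the reports (Proposition 3.1).
- Appendix B solves the guessing game (Proposition 3.2).
- Appendix C analyses the estimators and proves Theorem 3.3.
- Appendix D proves Theorem 4.1.

## A Analysis of AS$\varepsilon$BAI: Reporting Changes

Put $m=\lceil C_3\Gamma\rceil$ and $w=2\lceil C_4dm/\Delta_c^2\rceil$. Assumption 1 gives $L_{\min}\ge20mw$. Block $j\ge0$ consists of the times $jw+1,\dots,(j+1)w$. Throughout this appendix we condition on the contexts.

Call the average of $Z_t$ over the odd times, or the even times, of a block *accurate* if it is within $\Delta_c/100$ of its mean. By (1), each such average is accurate with probability at least $1-e^{-m}$.

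Let $\hat\theta_j$ be the odd average of block $j$. For the analysis, replace every inaccurate odd average by its mean. This changes the execution up to time $\tau^*$ with probability at most $\tau^*e^{-m}$. The actual procedure may act arbitrarily whenever a step below is undefined.

**Step 1: detection.** Flag block $j\ge1$ if $\|\hat\theta_{j+1}-\hat\theta_{j-1}\|>\Delta_c/2$. A block containing a visible changepoint is always flagged, and only such blocks and their immediate neighbours can be flagged. Thus each visible $c_l$ corresponds to one maximal interval $I$ of at most three flagged blocks. This interval includes the block $i$ that contains $c_l$.

On each side of $I$, number the nearest $m+1$ blocks $0,\dots,m$ going outwards. They lie in segment $l-1$ or $l$, within distance $L_{\min}/4$ of $c_l$. The report uses only these blocks and $I$. So it is issued during segment $l$, and different reports use disjoint blocks.

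Let $\hat\theta^-$ and $\hat\theta^+$ be the odd averages of the left and right blocks numbered $0$. Compare $\hat\theta^+$ with stored estimates of earlier contexts, at threshold $\Delta_c/2$. The first stored estimate is $\hat\theta_0$. This identifies the new context correctly.

For each arm $x$, let $r_l(x)$ be the even average of $x^\top Z_t$ on right block $0$, clipped to $[-2,2]$. Its bias is $O(de^{-m})$, which is at most $1/\tau^*$. This proves (b).

**Step 2: estimating the position without bias.** Condition also on the odd observations. Let $x$ maximize $|x^\top(\hat\theta^+-\hat\theta^-)|$, and put
$$\hat g=x^\top(\hat\theta^+-\hat\theta^-),\qquad g=x^\top(\theta^{(l)}-\theta^{(l-1)}).$$
Then $|\hat g|\ge0.98\Delta_c$ and $|g-\hat g|\le0.02\Delta_c$.

Let $A_k^-$, $A_k^+$ and $A_j$ be the even averages of $x^\top Z_t$ on left block $k$, right block $k$, and block $j\in I$. Let $\lambda_j$ be the fraction of even times in block $j$ that precede $c_l$. With $[\cdot]_a$ denoting clipping to $[-a,a]$, define
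$$e_k=\Big[1-\frac{A_k^+-A_k^-}{\hat g}\Big]_{1/2},\qquad \hat\lambda_j=\Big[\frac{A_0^+-A_j}{\hat g}\Big]_2\ \sum_{k=0}^me_1\cdots e_k .$$
Always $|\hat\lambda_j|\le4$.

For fixed $j$, the $m+1$ bracketed variables are independent. Without clipping, their means are $1-g/\hat g$ for the $e_k$, and $\lambda_jg/\hat g$ for the first factor. Clipping is inactive when the averages are accurate, so it changes each mean by $O(e^{-m}d/\Delta_c)=O(e^{-m}\tau^*)$. Summing the geometric series gives
$$\mathbb E\hat\lambda_j=\lambda_j+O(2^{-m}\tau^*).$$

**Step 3: the stamp.** Let $\kappa_j$ be the distribution on $\mathbb Z$ with $\kappa_j(u)\propto e^{-|u-j|/100}$. Draw an integer $U_l$ from
$$\kappa_{\min I}+\sum_{j\in I}\hat\lambda_j(\kappa_{j+1}-\kappa_j).\tag{4}$$
This measure has total mass one. It is positive because $|\kappa_{j+1}-\kappa_j|\le0.02\,\kappa_{\min I}$ pointwise for $j\in I$. Report the stamp $\lfloor4wU_l/L_{\min}\rfloor$.

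If $\hat\lambda_j$ is replaced by $\lambda_j$, then (4) telescopes to $(1-\lambda_i)\kappa_i+\lambda_i\kappa_{i+1}$. This law depends only on $c_l$. Let $Q_l$ be this law conditioned on $|u-i|\le m$. Since (4) is affine in $\hat\lambda$, the law of $U_l$ is within total variation distance $O(e^{-m/100}\tau^*)$ of $Q_l$.

Given the contexts, the pairs $(U_l,r_l)$ are independent across visible $l$. Couple each $U_l$ optimally with a variable $U_l'\sim Q_l$, independently across $l$. For invisible $l\ge2$, draw a fresh $U_l'\sim Q_l$. The conditional law of $(U_l')$ is $\bigotimes_lQ_l$, so this sequence is independent of the contexts.

Set $y_1=0$ and $y_l=\lfloor4wU_l'/L_{\min}\rfloor$ for $l\ge2$. Since $|wU_l'-c_l|\le(m+1)w\le L_{\min}/10$, property (a) follows. The probability of any disagreement up to time $\tau^*$ is $O(e^{-m/100}(\tau^*)^2)$, which is at most $\delta/(4\tau^*)$. ∎

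## B Analysis of AS$\varepsilon$BAI: The Guessing Game

A local irregularity in the sequence lets some nearby player win. Otherwise the players can agree on a monotone map that shrinks the range logarithmically, and this can happen only $O(\log^*S)$ times. Tolerating small irregularities will keep the total stake small.

### B.1 Local guesses

For nonnegative integers $u,v$, let $\operatorname{cell}(u,v)$ be the smallest dyadic interval of integers containing both. Write its size as $2^{\operatorname{ht}(u,v)}$. Comparing binary expansions shows that, for $u\le v\le w$,
$$\operatorname{ht}(u,w)=\max\{\operatorname{ht}(u,v),\operatorname{ht}(v,w)\},\quad\text{and the two terms differ unless both are }0.\tag{5}$$

For a nondecreasing sequence $v$, put $g_j=\operatorname{ht}(v_j,v_{j+1})$. On an index interval $[a,b]$, call $v$ *flat* if it is constant, *rising* if $0<g_a<\dots<g_{b-1}$, and *falling* if $g_a>\dots>g_{b-1}>0$. In each of these cases call it *pure*.

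The *local guesses* of player $i$ are the following, all computable from her view of $v$:

1. $v_{i-1}$;
2. $v_{i+2}-1$;
3. the last point of the left half of $\operatorname{cell}(v_{i-1},v_{i+2})$, if this cell is not a singleton;
4. $\max\operatorname{cell}(v_{i-3},v_{i-1})$;
5. $\min\operatorname{cell}(v_{i+2},v_{i+4})-1$.

**Lemma B.1.** *Let $v$ be defined on $[a-4,b+4]$ and not pure on $[a,b]$. Then some player $i\in[a-1,b]$ has a local guess in $[v_i,v_{i+1})$.*

*Proof.* If some of $g_a,\dots,g_{b-1}$ vanish, then a positive $g_i$ is adjacent to a zero one, and guess 1 or 2 of player $i$ succeeds. Otherwise adjacent heights differ, so there is a strict local extremum $g_j$ with $a<j<b-1$. At a maximum, guess 3 of player $j$ succeeds.

At a minimum, (5) gives $g_{j-1}\ne g_{j+1}$. By symmetry assume $g_{j-1}<g_{j+1}$. Again by (5), $g_{j-2}\ne g_{j+1}$.

- If $g_{j-2}<g_{j+1}$, then $\operatorname{cell}(v_{j-2},v_j)$ contains $v_{j+1}$ but not $v_{j+2}$. Guess 4 of player $j+1$ succeeds.
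- If $g_{j-2}>g_{j+1}$, then $\operatorname{cell}(v_j,v_{j+2})$ contains $v_{j-1}$ but not $v_{j-2}$. Guess 5 of player $j-2$ succeeds. ∎

### B.2 Nearly pure sequences

The *distance* between two nondecreasing sequences on $[a,b]$ is
$$\max_t\big|\#\{j\in[a,b]:v_j\le t\}-\#\{j\in[a,b]:v'_j\le t\}\big|.$$
The *defect* of $v$ is its least distance from a pure sequence. It is zero exactly when $v$ is pure.

Fix $k\ge1$. A triple of indices $(\alpha,\beta,\gamma)$ is *spread* in $[a,b]$ if it lies in $[a+k,b-k]$ and both $\beta-\alpha$ and $\gamma-\beta$ exceed $2k$. Its *sign* is the sign of $\operatorname{ht}(v_\beta,v_\gamma)-\operatorname{ht}(v_\alpha,v_\beta)$. By (5), the sign is zero exactly when $v_\alpha=v_\gamma$.

**Lemma B.2.** *If $v$ has defect at most $k$ on $[a,b]$, then all spread triples have the same sign. If this sign is nonzero, they satisfy $\operatorname{ht}(v_\alpha,v_\gamma)\ge3$.*

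*Proof.* Take a pure $v'$ within distance $k$, with heights $g'_j$. Then $v'_{j-k}\le v_j\le v'_{j+k}$ for $j\in[a+k,b-k]$. If $v'$ is flat, every sign is zero. If $v'$ is rising, then
$$\operatorname{ht}(v_\alpha,v_\beta)\le g'_{\beta+k-1}<g'_{\gamma-k-1}\le\operatorname{ht}(v_\beta,v_\gamma),$$
and $g'_{\gamma-k-1}\ge\gamma-k-a\ge3$. The falling case is symmetric. ∎

### B.3 Compressing the range

Put $m_0=\lceil\log_2S\rceil$ and $m_{r+1}=\lceil\log_2(m_r+1)\rceil$. Let $H=1+\min\{r:m_r\le2\}$, so that $H=O(\log^*S)$. Set
$$k=\lceil\log_2(H+1)\rceil+2,\qquad u=2k+3,\qquad s=4u,\qquad n=(2H+2)s+10.$$

In round $r=0,\dots,H$, the *left zone* is the index interval $[rs+6,(r+2)s+5]$. Its *test triple* is $rs+5+(u,2u,3u)$. The right zone and its test triple are the mirror images under $j\mapsto n+1-j$, with the triple listed in increasing order. These choices have three properties:

- A test triple is spread in its zone, even after each index is moved by at most one.
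- A test triple of round $r+1$ is also spread in the corresponding zone of round $r$.
- The two zones coincide in round $H$.

On a nondecreasing input $z$, the *compression procedure* builds nondecreasing maps $F_r$ on the nonnegative integers, starting from the identity $F_0$. In round $r$ it sets $v_j=F_r(z_j)$ and records $D_r$, the larger of the defects of $v$ on the two zones. It then sets $F_{r+1}=f\circ F_r$ using the first applicable move:

- **(L)** If the left test triple $(\alpha,\beta,\gamma)$ has sign $+$, let $f(x)=\min\{\operatorname{ht}(v_\alpha,\max\{x,v_\alpha\}),\,m_r+1\}$.
- **(R)** If the right test triple $(\alpha,\beta,\gamma)$ has sign $-$, let $f(x)=m_r+1-\min\{\operatorname{ht}(\min\{x,v_\gamma\},v_\gamma),\,m_r+1\}$.
- **(I)** Otherwise let $f$ be the identity.

**Lemma B.3.** *If $z$ is strictly increasing and $z_n-z_1\le S$, then $D_r>k$ for some $r\le H$.*

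*Proof.* Suppose that all $D_r\le k$. As long as no earlier round has used (I), the values in round $r$ satisfy $v_n-v_1\le2^{m_r}$. We claim that in every such round some test triple has nonzero sign.

This is clear for $r=0$. Suppose round $r<H$ uses (L), and let $(\alpha',\beta',\gamma')$ be the next left test triple. The triple $(\alpha,\beta',\gamma')$ is spread in the current left zone, so Lemma B.2 gives
$$\operatorname{ht}(v_\alpha,v_{\beta'})<\operatorname{ht}(v_{\beta'},v_{\gamma'})=\operatorname{ht}(v_\alpha,v_{\gamma'}).$$
The first height is at most $m_r$. Otherwise the three values would lie in three different dyadic intervals of length $2^{m_r}$, contradicting $v_n-v_1\le2^{m_r}$. Hence $f(v_{\beta'})<f(v_{\gamma'})$, and the next left sign is nonzero. Move (R) is symmetric, which proves the claim.

Now suppose that (I) is used, and consider its first use. By Lemma B.2 both test signs, and hence move (I), persist until round $H$. There the two signs are equal, because the zones coincide. The left sign is not $+$ and the right sign is not $-$, so both are zero. This contradicts the claim.

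Thus (I) is never used. The values in round $H$ are then at most $m_{H-1}+1\le3$, so all heights are at most $2$. Some test sign is nonzero, contradicting Lemma B.2. ∎

Fix a player $i$ with $2\le i\le n-2$. Let $\sigma(j)$ be the index nearest to $j$ among those she sees, with ties broken to the left. The map $\sigma$ is nondecreasing and $|\sigma(j)-j|\le1$. She runs the procedure on $(z_{\sigma(j)})_{j=1}^n$ and obtains $\hat F_r$ and $\hat D_r$. Unhatted symbols refer to the run on the true sequence $z$.

**Lemma B.4.** *If $D_{r'}\le k$ for all $r'<r$, then $\hat F_r(z_j)=F_r(z_j)$ for $rs<j\le n-rs$, and $|\hat D_r-D_r|\le1$.*

*Proof.* The first assertion is trivial for $r=0$. Suppose it holds in round $r$. On both zones the player's values are then $v_{\sigma(j)}$. This sequence is within distance one of $v$, which gives the second assertion.

Suppose also that $D_r\le k$. Her shifted test triples are spread, so by Lemma B.2 she makes the same move as the true run. Move (I) preserves agreement. For (L), take either $\alpha'\in\{\alpha,\sigma(\alpha)\}$. The spread triple $(\alpha',\beta,\gamma)$ has sign $+$, so (5) gives
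$$\operatorname{ht}(v_{\alpha'},v_j)=\operatorname{ht}(v_\beta,v_j)\qquad\text{for all }j\ge\gamma.$$
The two versions of $f$ therefore agree at these $v_j$. Every $j>(r+1)s$ satisfies $j\ge\gamma$, which completes the induction for (L). Move (R) is symmetric. ∎

### B.4 Proof of Proposition 3.2

Put $e_r=2^{\min\{D_r,k+1\}}$, and define each player's $\hat e_r$ from $\hat D_r$ in the same way. Player $i$ is *active* in round $r$ if $i\in[a-1,b]$ for one of that round's zones $[a,b]$, and
$$\sum_{r'<r}\hat e_{r'}<2^k.$$

In each round in which she is active, she applies $\hat F_r$ to her view and forms her local guesses. For each guess $g$ she adds mass $2^{3-k}\hat e_r$ to $\omega_i$ at the largest integer $t\in[z_{i-1},z_{i+2}]$ with $\hat F_r(t)\le g$, if there is one. By monotonicity, a guess in $[\hat F_r(z_i),\hat F_r(z_{i+1}))$ yields $t\in[z_i,z_{i+1})$.

**(a)** In the first round with $D_r>k$, Lemma B.4 gives $\hat e_r\ge2^k$ for every player. Nobody is active afterwards. So if anyone is active in round $r$, then $\hat e_{r'}\in[e_{r'}/2,2e_{r'}]$ for all $r'\le r$, and $\sum_{r'<r}e_{r'}<2^{k+1}$.

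The sum of $e_r$ over the rounds with an active player is therefore at most $2^{k+2}$. Each round has at most $2(2s+1)$ active players, each with at most five guesses. The total mass is at most
$$B:=2(2s+1)\cdot5\cdot2^{3-k}\cdot2\cdot2^{k+2}=O(k).$$

**(b)** By Lemma B.3 there is a first round $r^*\le H$ with $\sum_{r\le r^*}e_r\ge2^{k-1}$. For each $r\le r^*$ we have $\sum_{r'<r}e_{r'}<2^{k-1}$. Hence Lemma B.4 applies, and every player in $[a-1,b]$ is active, for both zones $[a,b]$.

Rounds with $D_r=0$ contribute at most $H+1\le2^{k-2}$ to $\sum_{r\le r^*}e_r$, so the other rounds contribute at least $2^{k-2}$. In each of those rounds, Lemma B.1 supplies a player $i$ with a successful local guess. The indices $i-3,\dots,i+4$ lie in the range of Lemma B.4, so she computes that guess correctly and wins at least $2^{2-k}e_r$. The total winnings are at least $1$.

Finally, $n=O(Hk)$ and $k=O(\log\log^*S)$. ∎

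## C Upper Bound of AS$\varepsilon$BAI: Proof of Theorem 3.3

Colouring contexts upon discovery has the same law as colouring them all in advance. We fix a colouring and work with the ideal reports. We may assume that every colour has positive probability, since otherwise the estimator never finishes.

### C.1 Two colours

Let $b_l$ be the colour of segment $l$, and let $p=\mathbb P[b_l=1]$. Condition on the whole stamp sequence $y$. By Proposition 3.1(a), the $b_l$ remain i.i.d.

The switch indices $\ell_1<\ell_2<\cdots$ are the $l\ge2$ with $b_l\ne b_{l-1}$, and $z_j=y_{\ell_j}$. For every window $a\ge0$, put
$$X_a=\sum_iW_{a,i}\,(b^{(a+i)}-p).$$
Proposition 3.2(a) gives $|X_a|\le B$.

**Lemma C.1 (Alternate switches).** *Extend $(b_l)$ to an i.i.d. sequence indexed by $\mathbb Z$, and fix $l$. Number the switches with index greater than $l$ going rightwards, and those with index at most $l$ going leftwards. The indices of all even-numbered switches on both sides are jointly independent of $b_l$.*

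*Proof.* Given $b_l$, the two sides are independent. On each side the successive waiting times between switches are independent geometric variables, with parameters alternating between $p$ and $1-p$. The value of $b_l$ determines only which parameter comes first. The sums of consecutive pairs therefore have the same joint law for both values of $b_l$. ∎

Let $\mathcal F_L=\sigma(b_1,\dots,b_L)$. Let $T_L=\sum_{a\ge0:\,\ell_{a+n}\le L}X_a$ be the contribution of the windows completed by segment $L$.

**Lemma C.2.** *For $0\le L\le L'$, we have $|\mathbb E[T_{L'}\mid\mathcal F_L]-T_L|\le4nB$.*

*Proof.* Suppose that segment $l$ lies between switches $i$ and $i+1$ of a window. Then player $i$ sees exactly the stamps of the nearest $\lfloor i/2\rfloor$ even-numbered switches to the left of $l$, and of the nearest $\lfloor(n-i)/2\rfloor$ to its right.

For any $l>L$ and any player $i\ge2$, feed this view to her strategy. Let $w_{l,i}$ be the mass she places on $[y_l,y_{l+1})$ if all switches in the view have index at least $L+2$, and let $w_{l,i}=0$ otherwise. Player $1$ never places mass.

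The variable $w_{l,i}$ depends only on colours after $L$. By Lemma C.1 it is independent of $b_l$. Hence
$$V=\sum_{l=L+1}^{L'}\sum_iw_{l,i}(b_l-p)\qquad\text{satisfies}\qquad\mathbb E[V\mid\mathcal F_L]=0.$$

Group the terms of $V$ by window. An odd-numbered player does not see the first entry of her window, so we set $\ell_0=1$ and allow one extra window $a=-1$.

A window whose indices all lie in $[L+2,L']$ contributes exactly $X_a$ to both $V$ and $T_{L'}-T_L$. Any other window that contributes to either sum satisfies $\ell_{a+1}\le L+1\le\ell_{a+n}$ or $\ell_{a+1}\le L'<\ell_{a+n}$. There are at most $2n$ such windows, and each contributes at most $B$ in absolute value to each sum. Thus $|T_{L'}-T_L-V|\le4nB$. ∎

**Lemma C.3.** *The probability that the two-colour estimator finishes by time $\tau^*$ with $\max_x|\hat\mu_x-\mu_x|>\varepsilon/2$ is at most $\eta$.*

*Proof.* Fix $L'$. Sample the martingale $\mathbb E[T_{L'}\mid\mathcal F_L]$ at the bounded stopping times $\min\{\ell_{(j+1)n-1},L'\}$, for $j=0,\dots,J$. At the first of these $T$ vanishes, and between consecutive ones $T$ changes by at most $nB$. By Lemma C.2, the sampled martingale has increments at most $9nB$ in absolute value.

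Apply Azuma's inequality and let $L'\to\infty$. With probability at least $1-\eta/2$,
$$\Big|\sum_{a<Jn}X_a\Big|\le8nB+9nB\sqrt{2J\ln(4/\eta)}.\tag{6}$$

Suppose that the estimator finishes by time $\tau^*$. Since $J\ge\tau^*/L_{\max}$, Proposition 3.1(a) gives
$$\frac1{Jn}\sum_{a<Jn}(z_{a+n}-z_{a+1})\le\frac{4\tau^*/L_{\min}+2}{J}\le6R.$$
So at least half of the windows have span at most $S$. By Proposition 3.2(b), the denominator in (2) is at least $Jn/2$. With (6) and the choice of $J$, this gives $|\hat p-p|\le\varepsilon/16$.

It remains to control $\bar r_0$ and $\bar r_1$, for which we no longer condition on the stamps. Each averages at least $Jn/2$ readings. Given the colours, the corresponding contexts are i.i.d. from $P$ conditioned on colour $c$. Apply Hoeffding's inequality to these contexts, and again to the readings given the contexts, using Proposition 3.1(b). With probability at least $1-\eta/2$, every $\bar r_c(x)$ is within $\varepsilon/4$ of $\mathbb E_P[x^\top\theta\mid\text{colour }c]$.

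The error of $\hat\mu_x$ is then at most $4|\hat p-p|+\varepsilon/4\le\varepsilon/2$. ∎

### C.2 Three colours

**Lemma C.4.** *The probability that the three-colour estimator finishes with $\max_x|\hat\mu_x-\mu_x|>\varepsilon/2$ is at most $\eta$.*

*Proof.* Let $p_c$ be the probability of colour $c$. Let $\mathbb E_c$ denote expectation under $P$ conditioned on the colour not being $c$. By the strong Markov property, the contexts entered at successive switches out of $c$ are i.i.d. with this law.

For $a\ne c$, put $\alpha=p_a/(1-p_c)$ and $\beta=p_c/(1-p_a)$. Then
$$1-p_c=\frac{1-\beta}{1-\alpha\beta},\qquad1-p_a=\frac{1-\alpha}{1-\alpha\beta},$$
$$\mu_x=(1-p_c)\,\mathbb E_c[x^\top\theta]+(1-p_a)\,\mathbb E_a[x^\top\theta\,\mathbf 1\{b=c\}].$$
Thus the population version of (3) equals $\mu_x$ for every pair. For the two rarest colours, $\alpha$ and $\beta$ are both at most $1/2$.

Apply Hoeffding's inequality twice, as in Lemma C.3. With probability at least $1-\eta$, all averages in (3) are within $\varepsilon/1000$ of their population values, for all pairs and arms. The selected pair then has $\hat\alpha\hat\beta\le1/2$ and $\alpha\beta\le1/2$. Both the empirical and the population denominator are at least $1/2$, so the error in (3) is at most $\varepsilon/2$. ∎

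### C.3 Proof of Theorem 3.3

**Correctness.** The estimators' failure probabilities sum to at most $\delta/4$. The baseline and the coupling of Proposition 3.1 each fail with probability at most $\delta/4$. Outside these events, all estimates used are within $\varepsilon/2$ of the truth, and the recommended arm is $\varepsilon$-optimal.

**Complexity.** Always $l_\tau\le1+\tau^*/L_{\min}$, which gives the term $R$. Failure of the coupling contributes at most $\tau^*\cdot\delta/(4\tau^*)\le1$ to $\mathbb E[l_\tau]$. When the coupling succeeds, $l_\tau$ is at most the index of the segment in which any given ideal estimator finishes.

Fix $q$ with $\rho_q>0$, and a partition $G_1,\dots,G_q$ attaining $\rho_q$. Under a random colouring, the fraction of the mass of $G_c$ that receives the $c$-th colour has mean $1/q$. It is therefore at least $1/(2q)$ with probability at least $1/(2q)$, independently over $c$. So with probability at least $1/216$, every colour has mass at least $\rho_q/6$.

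Let $i_q$ index the first colouring with this property. It is independent of the contexts, and $\mathbb E[i_q]\le216$. Under this colouring, the expected number of segments until the next entry into, or exit from, any given colour is at most $6/\rho_q$.

The estimator needs $O(nB^2\varepsilon^{-2}(\ln(K/\delta)+i_2))$ switches if $q=2$. It needs $O(\varepsilon^{-2}(\ln(K/\delta)+i_3))$ exits from each colour if $q=3$. Taking expectations and using $nB^2=O(h\log^3h)$ gives the other two terms. ∎

## D Analysis of the Lower Bound: Proof of Theorem 4.1

For a set $V=\{v_1<\dots<v_n\}$ and $I\subseteq\{1,\dots,n\}$, write $V_I=\{v_i:i\in I\}$. Let $a\uparrow\uparrow b$ denote an exponential tower of $b$ copies of $a$. We use the following published result.

**Lemma D.1 ([13, Lemma 2.4]).** *For $n\ge2$ and $\zeta\in(0,1)$, there is a random $n$-element set $V\subseteq\{1,\dots,N\}$, with $N=O(n^2/\zeta)\uparrow\uparrow(n-1)$, such that the laws of $V_I$ and $V_{I'}$ are within total variation distance $\zeta$ whenever $|I|=|I'|$.*

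The *collapse* of a word replaces each run of equal letters by one letter. The next lemma shows that a collapsed binary word is no more informative than a constant number of letters.

**Lemma D.2.** *Let $0<\gamma\le1/4$. Consider a word of $m$ i.i.d. signs with mean $\gamma$, and one with mean $-\gamma$. The Kullback–Leibler divergence between the laws of their collapses is $O(\gamma^2)$, uniformly in $m$.*

*Proof.* The case $m=1$ is immediate, so put $k=m-1\ge1$ and $\beta=\operatorname{artanh}\gamma$. The collapse is determined by the first sign and the number of runs. The second law is the image of the first under flipping all signs.

Given an even number of runs, reversing the word shows that the first sign is uniform. These outcomes contribute zero to the divergence.

An odd number of runs means $s_m=s_1$. In that case the number of runs is $\nu+1$, where $\nu$ counts the sign changes of the cyclic word $s_1\cdots s_k$. Put $\Sigma=s_1+\dots+s_k$, and work under mean $\gamma$.

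Rotation invariance gives $\mathbb E[s_1\mid\nu,\Sigma]=\Sigma/k$. Given $(\nu,|\Sigma|)$, the two signs of $\Sigma$ have weights proportional to $e^{\pm\beta|\Sigma|}$. Hence
$$\mathbb E\big[s_1\,\big|\,\nu,|\Sigma|\big]=U:=\frac{|\Sigma|}k\tanh(\beta|\Sigma|).$$
The conditional probabilities of $s_1=s_m=\pm1$ are therefore $a_\pm=(1\pm\gamma)(1\pm U)/4$. Under mean $-\gamma$ these two probabilities are exchanged, and the law of $(\nu,|\Sigma|)$ is unchanged. By the log-sum inequality, the divergence is at most
$$\mathbb E\Big[(a_+-a_-)\ln\frac{a_+}{a_-}\Big]=\mathbb E\big[(\gamma+U)(\beta+\operatorname{artanh}U)\big]\le2\beta^2+2\,\mathbb E\operatorname{artanh}^2U.$$

Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\operatorname{artanh}U\le\beta\Sigma^2/k$. If $\gamma^2k\le1$, then $\mathbb E\Sigma^4=O(k^2)$, which proves the bound.

If $\gamma^2k>1$, use $\operatorname{artanh}U\le2|\Sigma|/k$ when $|\Sigma|\le k/2$, and $\operatorname{artanh}U\le\beta k$ otherwise. Hoeffding's inequality then gives
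$$\mathbb E\operatorname{artanh}^2U\le4(\gamma^2+1/k)+2\beta^2k^2e^{-k/32}=O(\gamma^2).\qquad∎$$

*Proof of Theorem 4.1.*

**Step 1: the changepoints.** Let $g=\lfloor c_0\min\{h,1/\rho\}\rfloor$ for a small absolute constant $c_0$. If $g\ge3$, take $V$ from Lemma D.1 with $n=g-1$ and $\zeta=2^{-g}/g$. Its range $N$ satisfies $\log^*N=O(g)$, so $N<\lfloor R\rfloor$ when $c_0$ is small enough. If $g<3$, reset $g=1$ and take $V=\emptyset$. In both cases $g=\Omega(\min\{h,1/\rho\})$ and $\rho g\le1$.

Divide time into periods of length $T=\lfloor R\rfloor L_{\min}\in[L_{\max}/2,L_{\max}]$. In each period place a changepoint at the start, and at the offsets $L_{\min}v$ for $v$ in an independent copy of $V$. Every realization is an admissible changepoint sequence with $g$ segments per period.

Let $\mathbb P_\pm$ denote probability under $P_\pm$ with these random changepoints. The context paths of different periods are i.i.d. under each of these laws.

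**Step 2: the information in one period.** Let $Q_I$ be the law of $V_I$. Among sets $I$ of a given size, the pointwise minimum of the $Q_I$ has mass at least $1-2^g\zeta=1-1/g$. We can therefore write
$$Q_I=(1-1/g)\,Q_{|I|}+(1/g)\,Q'_I,$$
where $Q_{|I|}$ and $Q'_I$ are probability measures and $Q_{|I|}$ depends only on $|I|$. This also holds trivially when $g=1$.

Consider the word formed by the period's $g$ contexts, and let $I$ be the set of positions at which it changes. The context path is determined by the collapse of the word together with $V_I$. The collapse also determines $|I|$.

The path can thus be generated from the collapse alone with probability $1-1/g$, and from the whole word with probability $1/g$. The kernels doing so are the same under both hypotheses. By convexity and data processing,
$$\mathrm{KL}(\text{path})\le\mathrm{KL}(\text{collapse})+\tfrac1g\,\mathrm{KL}(\text{word})=\mathrm{KL}(\text{collapse})+O(\varepsilon^2).$$

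To bound the first term, also reveal the positions of the context $0$ in the word. They have the same law under both hypotheses. Given these positions, the maximal stretches avoiding $0$ are independent words of i.i.d. signs with mean $\pm2\varepsilon$. Their collapses, with the revealed positions, determine the collapse of the whole word. The expected number of stretches is at most $1+\rho g\le2$. Lemma D.2 now gives $\mathrm{KL}(\text{path})\le C\varepsilon^2$ for an absolute constant $C$.

**Step 3: change of measure.** Let $E=\{\tau\le jT,\ \hat x=e_1\}$. This event is determined by the first $j$ context paths and the algorithm's own randomness. The PAC property holds for every realization of the changepoints, so $\mathbb P_-[E]\le\delta$.

If $\mathbb P_+[\tau\le jT]\ge1/2$, then $\mathbb P_+[E]\ge1/2-\delta\ge2/5$. Data processing then gives
$$jC\varepsilon^2\ge\mathrm{kl}(2/5,\delta)\ge c'\ln(1/\delta),$$
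where $\mathrm{kl}$ is the binary divergence and $c'>0$ is absolute.

Take $j=\lfloor c'\ln(1/\delta)/(2C\varepsilon^2)\rfloor$, which is at least one if $\varepsilon_0\le1/8$ is small enough. The last display fails for this $j$, so $\mathbb P_+[\tau>jT]>1/2$. The same inequality holds for some fixed realization of the changepoints. On that event $l_\tau>jg$ and $\tau>jL_{\max}/2$, which are the two claimed bounds. ∎
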